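# The Exact Privacy Profile of Report Noisy Max

Claude

*Autonomous unpublished manuscript*

## Abstract

Report Noisy Max (RNM) adds independent noise to $m$ scores and releases the index of the largest. Koskela, Redberg and Wang (2024) bound its privacy profile by $m$ times the profile of a single noisy score. We ask which scores make RNM leak the most, and what the true profile is. The answer depends on the reversed hazard rate of the noise. If this rate is log-concave, as for Gaussian and logistic noise, the worst scores form two tied blocks. This gives the exact profile, for every $m$ and $\epsilon$, in terms of one-dimensional integrals. If the rate is log-convex and the density is log-concave, two candidates are already the worst case. Laplace noise is of neither type, and we treat it by a comparison with the exponential mechanism. We show that the classical $\epsilon_0$-DP Laplace RNM is $\epsilon_0^2/5$-zCDP for every $m$, improving the standard $\epsilon_0^2/2$, and that $\epsilon_0^2/6$ is false. For Gaussian noise we also find the sharp leading constant of the Gaussian DP parameter.

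## 1 Introduction

A differentially private (DP) algorithm is seldom run only once. When it is composed many times, the total cost depends on its whole privacy profile $\delta(\epsilon)$, including values of $\delta$ far too large to report for a single run. Exact profiles are therefore the natural input to a privacy accountant. They are known for the Laplace, Gaussian and exponential mechanisms.

Less is known about Report Noisy Max. With Laplace noise it is $\epsilon_0$-DP (Dwork and Roth, 2014), and it is usually composed like any other $\epsilon_0$-DP mechanism. For general noise, Zhu and Wang (2022) bound its Rényi divergence of order $\alpha$ by that of one noisy score plus $\log m/(\alpha-1)$. Koskela et al. (2024) prove the analogous bound $m\cdot\delta(\epsilon)$ on the profile, with a factor $m^n$ after $n$ rounds. Both arguments treat each possible winner separately. Neither bound tends to zero as the noise grows, at fixed $\alpha$ and at $\epsilon=0$ respectively.

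The closest exact results are the following. With Gumbel noise, RNM is the exponential mechanism, whose profile follows from the bounded range property (Dong et al., 2020). For Gaussian noise and scores in a bounded interval, Lebensold et al. (2024) find the exact pure DP parameter, and their worst case has one candidate against $m-1$ tied rivals. Pure DP concerns one outcome at a time. The profile concerns all sets of outcomes and asks for the maximum of a non-concave function of $m$ unbounded scores. To our knowledge this problem has not been considered beyond Gumbel noise.

We solve it for two classes of noise, one of which contains the Gaussian (Thm. 3.2). The proof has two steps. First, the maximum of a block of noisy scores is least spread out when the scores are tied, or, in the second class, when the block has one member. Second, a theorem of Efron (1965) transfers this comparison to the difference of two maxima. Both steps are in the spirit of work on the dispersive order. See Dykstra et al. (1997) for maxima of heterogeneous exponential variables and Lewis and Thompson (1981) for convolutions.

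We then give a criterion under which RNM with other noise inherits the guarantees of an exponential mechanism (Thm. 4.1). Its proof differentiates the winning probabilities with respect to the scores, as is done for perturbed-leader algorithms (Abernethy et al., 2014, 2015). For Laplace noise, the criterion shows that a given zCDP budget can be met with $5/8$ of the noise required by the standard conversion.

## 2 Preliminaries

Let $m\ge2$, and let $Z_1,Z_2,\ldots$ be i.i.d. with density $p$ and distribution function $F$. For scores $a\in\mathbb R^m$, RNM outputs
$$\mathcal M(a)=\arg\max_{i\in[m]}\,(a_i+Z_i).$$
Fix $\Delta>0$ and write $a\sim a'$ if
$$\max_i(a_i-a_i')-\min_i(a_i-a_i')\le\Delta .$$
Adding a constant to all scores does not change the output. Hence $\Delta=2$ describes exactly the real-valued queries of sensitivity 1, and $\Delta=1$ the monotone ones.

The hockey stick divergence between the laws of $X$ and $X'$ is
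$$H_{e^\epsilon}(X\|X')=\sup_{0\le\tau\le1}\big\{\mathbb E\tau(X)-e^\epsilon\,\mathbb E\tau(X')\big\},$$
and indicator functions $\tau$ suffice. The *privacy profile of RNM* is
$$\delta_m(\epsilon)=\sup_{a\sim a'}H_{e^\epsilon}\big(\mathcal M(a)\,\|\,\mathcal M(a')\big).$$
It is the least $\delta$ for which RNM is $(\epsilon,\delta)$-DP for all admissible queries. Sending one score to $-\infty$ shows that $\delta_m$ is nondecreasing in $m$.

RNM is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal M(a)\|\mathcal M(a'))\le\alpha\rho$ for all $\alpha>1$ and $a\sim a'$ (Bun and Steinke, 2016). It is $\mu$-GDP if, for every set $S$, the quantity $\Phi^{-1}(\mathbb P(\mathcal M(a)\in S))$ changes by at most $\mu$ between neighbors (Dong et al., 2022). Here $\Phi$ is the standard normal distribution function.

On the support of the noise we write
$$r=p/F,\qquad \Lambda=-\log F .$$
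The function $r=-\Lambda'$ is the *reversed hazard rate*. We use the standard facts that a log-concave density has a log-concave distribution function and survival function, and that convolution preserves log-concavity. We also need the following result.

**Lemma 2.1** (Efron, 1965). *Let $V$ and $W$ be independent with log-concave densities. Let $\Psi$ be bounded, measurable and nondecreasing in each argument. Then $\mathbb E[\Psi(V,W)\mid V+W=t]$ is nondecreasing in $t$.*

## 3 Exact Privacy Profile for Additive Noise

The existing bound is as follows.

**Theorem 3.1** (Koskela et al., 2024, Thm. 3.2). *We have $\delta_m(\epsilon)\le m\cdot\delta(\epsilon)$, where $\delta$ is the profile of the mechanism that adds $Z_1$ to a scalar query of sensitivity $\Delta$.*

Our main result is stated in terms of the margin between two tied blocks of sizes $k$ and $l$,
$$T_{k,l}=\max_{1\le i\le k}Z_i-\max_{k<i\le k+l}Z_i .$$

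**Theorem 3.2.** *Let $p$ be log-concave with support $(x_0,\infty)$, where $-\infty\le x_0<\infty$. Let $m\ge2$, $\Delta>0$ and $\epsilon\in\mathbb R$.*

*(a) If $r$ is log-concave, then*
$$\delta_m(\epsilon)=\max_{1\le k<m}H_{e^\epsilon}\big(T_{k,m-k}+\Delta\,\|\,T_{k,m-k}\big).$$
*The supremum defining $\delta_m$ may be restricted to the pairs $a'=t\mathbf 1_S$ and $a=(t+\Delta)\mathbf 1_S$, with $S\subset[m]$ and $t\in\mathbb R$.*

*(b) If $r$ is log-convex, then*
$$\delta_m(\epsilon)=\delta_2(\epsilon)=H_{e^\epsilon}\big(T_{1,1}+\Delta\,\|\,T_{1,1}\big).$$

For standard Gaussian noise,
$$(\log r)''(x)=-1+r(x)(x+r(x))=-\operatorname{Var}(Z_1\mid Z_1\le x)<0.$$
For logistic noise, $r(x)=1/(1+e^x)$ is also log-concave. Part (a) then takes the following form.

**Corollary 3.3.** *For Gaussian or logistic noise of any scale,*
$$\delta_m(\epsilon)=\max_{1\le k<m}\ \sup_{t\in\mathbb R}\ \int kF(x)^{k-1}p(x)\Big[F(x+t+\Delta)^{m-k}-e^\epsilon F(x+t)^{m-k}\Big]\,dx .$$

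For each $k$, the derivative in $t$ changes sign at most once, so the inner problem can be solved by bisection.

Standard Gumbel noise has $r(x)=e^{-x}$ and belongs to both classes. Here $T_{1,1}$ is logistic, and we recover the known profile $\delta^{\rm EM}_\Delta$ of the exponential mechanism. With $s(z)=1/(1+e^{-z})$ and $\epsilon\ge0$, this profile is
$$\delta^{\rm EM}_\eta(\epsilon)=\sup_z\big\{s(z+\eta)-e^\epsilon s(z)\big\}=\frac{[e^{\eta/2}-e^{\epsilon/2}]_+^2}{e^\eta-1}.\tag{3.1}$$

Standard exponential noise gives the permute-and-flip mechanism (McKenna and Sheldon, 2020; Ding et al., 2021). Its rate $r(x)=1/(e^x-1)$ is log-convex, and $T_{1,1}$ is Laplace distributed. Thus $\delta_m(\epsilon)=[1-e^{(\epsilon-\Delta)/2}]_+$ for every $m$ and $\epsilon\ge0$. In this particular case, the upper bound also follows from pure DP and the group privacy limit of Dong et al. (2022).

**Remark 3.4.** The conditions on $r$ cannot be dropped. Laplace noise has a log-concave density, yet both formulas of Thm. 3.2 underestimate $\delta_m(0)$ when $m\ge5$ and $\Delta$ is small (Appendix C.2).

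## 4 General Comparison with the Exponential Mechanism

In this section $p$ is any positive, bounded and continuous density on $\mathbb R$. For scores $a$, let $Y=\max_i(a_i+Z_i)$ and define
$$P_i=\mathbb P(\mathcal M(a)=i),\qquad d_i=\frac{\mathbb E\,r(Y-a_i)}{P_i}.$$

**Theorem 4.1.** *Suppose that $d_i\le c$ for all $a\in\mathbb R^m$ and $i\in[m]$. Then $\delta_m(\epsilon)\le\delta^{\rm EM}_{c\Delta}(\epsilon)$ for all $\epsilon\ge0$, and RNM is $(c\Delta)^2/8$-zCDP.*

We show in Appendix B.1 that $P_i=\mathbb E\,\Lambda(Y-a_i)$. One may therefore always take $c=\sup_x r(x)/\Lambda(x)$, which does not depend on $m$. For Gumbel noise this gives $c=1$ and recovers the $\Delta^2/8$ bound of Cesar and Rogers (2021). Logistic noise has $r=1-F\le\Lambda$, so it satisfies the same bound. The theorem does not require RNM to have range bounded by $c\Delta$.

## 5 Distribution Specific Bounds

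### 5.1 Laplace Noise

Let the noise be Laplace with scale $b$, and put $\epsilon_0=\Delta/b$. The baseline is the following.

**Theorem 5.1** (Dwork and Roth, 2014; Bun and Steinke, 2016). *Laplace RNM is $\epsilon_0$-DP, and hence $\epsilon_0^2/2$-zCDP.*

The optimal conversion from pure DP and the exact zCDP parameter of the scalar Laplace mechanism are both asymptotic to $\epsilon_0^2/2$ as $\epsilon_0\to0$ (see Harrison and Manurangsi, 2025). Laplace RNM is in fact much closer to the exponential mechanism, whose constant is $1/8$.

**Theorem 5.2.** *For every $m$ and $\epsilon_0$, Laplace RNM satisfies $\delta_m(\epsilon)\le\delta^{\rm EM}_{5\epsilon_0/4}(\epsilon)$ for all $\epsilon\ge0$, and it is $\rho$-zCDP with*
$$\rho=\frac{25}{128}\,\epsilon_0^2<\frac{\epsilon_0^2}{5}.$$
*For any $m\ge4$, the constant $5/4$ cannot be lowered below $7/6$, and $25/128$ cannot be lowered below $49/288>1/6$.*

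### 5.2 Gaussian Noise

The maximum of $m$ standard Gaussians fluctuates on the scale $1/\sqrt{\log m}$ (see Chernozhukov et al., 2015). Kuang et al. (2026, Remark 2) point out that this concentration obstructs a GDP guarantee that is independent of $m$. The next result gives the sharp dependence on $m$ and describes the exact profile in two limits.

**Theorem 5.3.** *Let the noise be $\mathcal N(0,\sigma^2)$.*

*(a) RNM is $\mu$-GDP with*
$$\mu=\frac{\Delta}{2\sigma}\sqrt{\pi\big(\log(m+1)+2\big)}.$$
*No constant smaller than $\pi$ is valid for all $m$ and $\sigma$.*

*(b) Fix $\eta>0$ and let $\sigma=\Delta\sqrt{2\log m}/\eta$. Then $\delta_m(\epsilon)\to\delta_\eta^{\rm EM}(\epsilon)$ as $m\to\infty$, for every $\epsilon\ge0$.*

*(c) Fix $m$ and $\sigma$. For all large $\epsilon$, the maximum in Thm. 3.2(a) is attained at $k=1$, and*
$$\log\delta_m(\epsilon)\sim-\frac{m}{m-1}\cdot\frac{\sigma^2\epsilon^2}{2\Delta^2}\qquad(\epsilon\to\infty).$$

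In the regime of (b), the bound of Thm. 3.1 equals $m^{1-\epsilon^2/\eta^2+o(1)}$. It locates the endpoint $\epsilon=\eta$ correctly, but it diverges wherever the limiting profile is positive. In the same regime the $k=1$ term of Thm. 3.2(a) tends to zero, because it is at most the profile of a Gaussian mechanism with parameter $\Delta/\sigma\to0$. By (c), the worst block size therefore depends on $\epsilon$.

**Remark 5.4.** The usual bound on the expected suboptimality of RNM is $\mathbb E\max_iZ_i-\mathbb EZ_1$. In the regime of (b), it is asymptotic to $(2\Delta/\eta)\log m$. For the exponential mechanism with the same limiting profile, it is $(\Delta/\eta)\log m$. By this measure Gaussian noise loses a factor of two.

## 6 Application to Composition

Every privacy profile has a tightly dominating pair of distributions, and products of dominating pairs dominate adaptive compositions (Zhu et al., 2022). Corollary 3.3 can thus be passed directly to a numerical accountant, with no factor $m^n$.

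Closed forms follow from Section 5. An adaptive composition of $n$ Laplace RNMs is $\frac{25}{128}n\epsilon_0^2$-zCDP, so a given budget allows $5/8$ of the noise scale required by Thm. 5.1. An adaptive composition of $n$ Gaussian RNMs is $\mu\sqrt n$-GDP.

For example, take Gaussian noise with $m=n=1000$, $\sigma=100$, $\Delta=2$ and $\delta=10^{-6}$. Convert each Gaussian profile, with parameter $\bar\mu$, using $\epsilon\le\bar\mu^2/2+\bar\mu\sqrt{2\log(1/\delta)}$. The $m^n$ bound of Koskela et al. (2024) gives $\epsilon\approx75$. Their single-round bound followed by advanced composition gives $\epsilon\approx37$. Theorem 5.3(a) gives $\epsilon\approx10.2$.

## 7 Conclusions

We have determined the worst-case scores and the exact privacy profile of RNM for two classes of noise, which include the Gaussian, logistic, Gumbel and exponential distributions. For Laplace noise we have not found the exact profile, but we have placed the optimal zCDP constant between $0.170$ and $0.196$. It remains open whether two tied blocks, with the remaining scores at $-\infty$, are the worst case there too. Since the worst pair of scores depends on $\epsilon$, an exact single-round profile need not give an exact composition bound. That problem also remains open.

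## A Proofs for Section 3

### A.1 Two Auxiliary Lemmas

Call a function $g$ on an interval an *expansion* if $g(x)-x$ is nondecreasing. Write $M_j=\max_{i\le j}Z_i$. Under the assumptions of Thm. 3.2, its density $jF^{j-1}p$ is log-concave. Hence $T_{k,l}$ has a log-concave density, which is positive on all of $\mathbb R$.

**Lemma A.1.** *Let $U=\max_{i\le k}(a_i+Z_i)$. Put $j=k$ in case (a) of Thm. 3.2, and $j=1$ in case (b). Then $U$ has the law of $g(M_j)$ for some expansion $g$.*

*Proof.* The map $\Lambda$ is a decreasing $C^1$ bijection from $(x_0,\infty)$ onto $(0,\infty)$. Define
$$h=r\circ\Lambda^{-1}.$$
This function is locally Lipschitz, and $h'(\Lambda(x))=-(\log r)'(x)$ almost everywhere. Since $\Lambda$ is decreasing, $h$ is concave in case (a) and convex in case (b). Also $h(0+)=0$, because a log-concave density vanishes at infinity. Jensen's inequality in case (a), and superadditivity in case (b), give
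$$\sum_{i=1}^kh(t_i)\le j\,h\Big(\frac1j\sum_{i=1}^kt_i\Big)\qquad\text{for all }t_i>0.\tag{A.1}$$

We have $\mathbb P(U\le y)=e^{-\Lambda_U(y)}$, where $\Lambda_U(y)=\sum_i\Lambda(y-a_i)$. This is a decreasing $C^1$ bijection from $(x_0+\max_ia_i,\infty)$ onto $(0,\infty)$. Set $g(x)=\Lambda_U^{-1}(j\Lambda(x))$, so that $g(M_j)$ has the law of $U$. The numbers $t_i=\Lambda(g(x)-a_i)$ sum to $j\Lambda(x)$. By (A.1),
$$g'(x)=\frac{j\,h(\Lambda(x))}{\sum_ih(t_i)}\ge1.\qquad\square$$

**Lemma A.2.** *Let $V$ and $W$ be independent with log-concave densities, and suppose that $T=V+W$ has a positive density on $\mathbb R$. Let $N=g_1(V)+g_2(W)$ for expansions $g_1,g_2$. Then*
$$\mathbb P(N+\Delta>0)-e^\epsilon\,\mathbb P(N>0)\le H_{e^\epsilon}(T+\Delta\,\|\,T).$$

*Proof.* The difference $E=N-T$ is a nondecreasing function of each of $V$ and $W$. Define the test
$$\tau(t)=\mathbb P(E>-t\mid T=t).$$
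Then $\mathbb E\tau(T)=\mathbb P(N>0)$. For fixed $t$, Lemma 2.1 applied to the indicator of $\{E>-t-\Delta\}$ gives
$$\begin{aligned}\mathbb P(N+\Delta>0\mid T=t)&=\mathbb P(E>-t-\Delta\mid T=t)\\&\le\mathbb P(E>-t-\Delta\mid T=t+\Delta)=\tau(t+\Delta).\end{aligned}$$
Thus $\mathbb P(N+\Delta>0)\le\mathbb E\tau(T+\Delta)$, and the claim follows from the definition of $H_{e^\epsilon}$. $\square$

### A.2 Proof of Theorem 3.2 and Corollary 3.3

*Upper bound.* Let $a\sim a'$. After adding a constant to $a$, we may assume that $0\le a_i-a_i'\le\Delta$ for all $i$. The events $\emptyset$ and $[m]$ contribute $0$ and $1-e^\epsilon$, and every hockey stick divergence is at least as large as both. So let $S\subset[m]$ have size $k$ with $1\le k<m$, and put
$$N=\max_{i\in S}(a_i'+Z_i)-\max_{i\notin S}(a_i'+Z_i).$$
Passing from $a'$ to $a$ raises the first maximum by at most $\Delta$ and does not lower the second. Therefore
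$$\mathbb P(\mathcal M(a')\in S)=\mathbb P(N>0),\qquad \mathbb P(\mathcal M(a)\in S)\le\mathbb P(N+\Delta>0).$$

Let $(j,l)=(k,m-k)$ in case (a) and $(j,l)=(1,1)$ in case (b). By Lemma A.1, $N$ has the law of $g(M_j)-\tilde g(M_l')$. Here $g$ and $\tilde g$ are expansions, and $M_l'$ is a copy of $M_l$ independent of $M_j$. The map $w\mapsto-\tilde g(-w)$ is also an expansion. Lemma A.2 with $V=M_j$ and $W=-M_l'$ gives
$$\mathbb P(\mathcal M(a)\in S)-e^\epsilon\,\mathbb P(\mathcal M(a')\in S)\le H_{e^\epsilon}(T_{j,l}+\Delta\,\|\,T_{j,l}).$$

*Lower bound.* Let $T=T_{k,m-k}$. Its density is log-concave, so the likelihood ratio of $T+\Delta$ to $T$ is nondecreasing. Threshold tests are therefore optimal:
$$H_{e^\epsilon}(T+\Delta\,\|\,T)=\sup_t\big\{\mathbb P(T+t+\Delta>0)-e^\epsilon\,\mathbb P(T+t>0)\big\}.\tag{A.2}$$
For $S=[k]$, the two probabilities are those of the event $\{\mathcal M\in S\}$ at the neighboring scores $(t+\Delta)\mathbf 1_S$ and $t\mathbf 1_S$. This proves (a). Taking $m=2$ and using $\delta_m\ge\delta_2$ proves (b).

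Corollary 3.3 follows from (A.2) by conditioning on $M_k$. $\square$

## B Proofs for Section 4

### B.1 Derivatives of the Winning Probabilities

Write
$$r_i(x)=r(x-a_i),\qquad R=\sum_ir_i,\qquad G(x)=\prod_iF(x-a_i).$$
Then $Y$ has distribution function $G$ and density $RG$. Since $\Lambda(y-a_i)=\int_y^\infty r_i$, Fubini's theorem gives
$$P_i=\int r_iG\,dx=\mathbb E\,\Lambda(Y-a_i),\qquad P_id_i=\int r_iRG\,dx.\tag{B.1}$$

Up to an additive constant, any two neighbors are joined by a segment
$$a'+tv,\qquad 0\le t\le\Delta/2,\qquad v\in[-1,1]^m.\tag{B.2}$$
A dot denotes differentiation along this segment.

**Lemma B.1.** *Let $\beta=\sum_jr_jv_j/R$, which takes values in $[-1,1]$. Then*
$$\dot P_i=\int r_iRG\,(v_i-\beta)\,dx.\tag{B.3}$$
*Moreover, for $S\subset[m]$ and $u=\sum_{i\in S}P_i$,*
$$|\dot u|\le2(1-u)^2\sum_{i\in S}P_id_i+2u^2\sum_{i\notin S}P_id_i.\tag{B.4}$$

*Proof.* We have $P_i=\int p(z)\prod_{j\ne i}F(z+a_i-a_j)\,dz$. Since $p$ is bounded and continuous, this is a $C^1$ function of $a$. Differentiating gives
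$$\dot P_i=\sum_{j\ne i}(v_i-v_j)\int r_ir_jG\,dx,$$
which is (B.3).

When we sum over $i\in S$, the terms with $j\in S$ cancel. Put $R_S=\sum_{i\in S}r_i$. Then $|\dot u|\le2\int R_SR_{S^c}G\,dx$. Pointwise,
$$\big((1-u)^2R_S+u^2R_{S^c}\big)R-R_SR_{S^c}=\big((1-u)R_S-uR_{S^c}\big)^2\ge0.$$
Integrating against $G$ and using (B.1) gives (B.4). $\square$

### B.2 Proof of Theorem 4.1

*The profile.* By (B.4), $|\dot u|\le2c\,u(1-u)$. So the log-odds of any nontrivial event change by at most $c\Delta$ along (B.2). The profile bound follows from (3.1).

*The zCDP bound.* We control the square root of a relative entropy along the segment, a device familiar from transportation inequalities (Otto and Villani, 2000). Fix a distribution $Q$ on $[m]$, and let $K=\mathrm{KL}(Q\|P)$, where $P$ varies along (B.2). At a given point of the segment, define on $[m]\times\mathbb R$
$$\tilde P(i,x)=\frac{r_i(x)R(x)G(x)}{d_i},\qquad \tilde Q(i,x)=\frac{Q_i}{P_i}\tilde P(i,x),\qquad \xi(i,x)=d_i\big(v_i-\beta(x)\big).$$
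By (B.1), $\tilde P$ and $\tilde Q$ are probability densities with first marginals $P$ and $Q$, and $\mathrm{KL}(\tilde Q\|\tilde P)=K$. By (B.3),
$$\dot K=-\sum_iQ_i\dot P_i/P_i=-\mathbb E_{\tilde Q}\,\xi .$$

Let $\tilde P_x$ and $\tilde Q_x$ be the conditional laws of $i$ given $x$. The function $\xi(\cdot,x)$ has mean zero under $\tilde P_x$, because $\sum_ir_i(v_i-\beta)=0$. It takes values in $[-c(1+\beta),\,c(1-\beta)]$, an interval of length $2c$. By Pinsker's inequality,
$$\big|\mathbb E_{\tilde Q_x}\xi(\cdot,x)\big|\le2c\,\mathrm{TV}(\tilde Q_x,\tilde P_x)\le c\sqrt{2\,\mathrm{KL}(\tilde Q_x\|\tilde P_x)}.$$
Average over $x$ under $\tilde Q$. Jensen's inequality and the chain rule for relative entropy give $|\dot K|\le c\sqrt{2K}$. So $\sqrt K$ is $c/\sqrt2$-Lipschitz along the segment.

Now let $P$ and $P'$ be the output laws at the two endpoints, and put $\rho=(c\Delta)^2/8$. We have shown that, for every $Q$,
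$$\sqrt{\mathrm{KL}(Q\|P')}\le\sqrt{\mathrm{KL}(Q\|P)}+\sqrt\rho .$$
For $\alpha>1$, choose $Q\propto P^\alpha(P')^{1-\alpha}$ and put $y=\sqrt{\mathrm{KL}(Q\|P)}$. Then
$$\begin{aligned}(\alpha-1)D_\alpha(P\|P')&=(\alpha-1)\mathrm{KL}(Q\|P')-\alpha\,\mathrm{KL}(Q\|P)\\&\le(\alpha-1)(y+\sqrt\rho)^2-\alpha y^2\\&=\alpha(\alpha-1)\rho-\big(y-(\alpha-1)\sqrt\rho\big)^2 .\end{aligned}$$
Hence $D_\alpha(P\|P')\le\alpha\rho$. $\square$

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2 (Laplace Noise, Upper Bounds)

Rescale so that $b=1$ and $\Delta=\epsilon_0$. By Thm. 4.1, it suffices to show that $d_i\le5/4$.

Translate the scores so that $a_i=0$, and let $\theta=\max_{j\ne i}(a_j+Z_j)$. Given $\theta=x$, candidate $i$ wins with probability $1-F(x)$. The conditional mean of $r(Y)$ is
$$B(x)=p(x)+\int_x^\infty\frac{p^2}{F}=\begin{cases}-\log(1-e^{-x}/2),&x\ge0,\\ \log2,&x\le0.\end{cases}$$
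Writing $\frac54(1-F(x))-B(x)$ in terms of $y=e^{-x}$, we obtain $P_i(\frac54-d_i)=\mathbb E\,w(e^{-\theta})$, where
$$w(y)=\begin{cases}\frac58y+\log(1-\frac y2),&0\le y\le1,\\[2pt] \frac54-\log2-\frac5{8y},&y\ge1.\end{cases}$$

Each $e^{-Z_j}$ has the nonincreasing density $\frac12\min\{1,y^{-2}\}$ on $(0,\infty)$. The density of $e^{-\theta}=\min_{j\ne i}e^{-a_j}e^{-Z_j}$ is a sum of products of nonincreasing densities and survival functions, so it is also nonincreasing. Its law is therefore a mixture of uniform laws on intervals $[0,y]$. It remains to check that
$$\int_0^yw\ge0\qquad\text{for all }y>0.\tag{C.1}$$

On $[0,1]$, the function $w$ is concave with $w(0)=0$, so it can change sign only from positive to negative. Also
$$\int_0^1w=\log2-\tfrac{11}{16}>0.0056 .$$
This proves (C.1) for $y\le1$.

On $[1,\infty)$, the function $w$ is increasing and concave, with
$$w(1)=\tfrac58-\log2>-0.07,\qquad w(\tfrac98)=\tfrac{25}{36}-\log2>0 .$$
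It lies above its chord on $[1,\frac98]$. Hence its negative part on $[1,\infty)$ has integral at most $\frac12\cdot\frac18\cdot0.07<0.0044$. This proves (C.1) for $y\ge1$. $\square$

### C.2 Proof of Theorem 5.2 (Lower Bounds) and Remark 3.4

Let $f_k$ be the density of $M_k$. For Laplace noise $p=\min\{F,1-F\}$, so
$$\gamma_k:=\int f_k^2=k^2\int_0^1u^{2k-2}\min\{u,1-u\}\,du=\frac{k(1-2^{1-2k})}{4k-2}.$$
Thus $\gamma_1=\frac14$, $\gamma_2=\frac7{24}$, $\gamma_3=\frac{93}{320}$, and $\gamma_k<\frac27$ for $k\ge4$. The unique maximum is $\gamma_2$.

Take four tied candidates and raise two of them by $\Delta$. The density of $T_{2,2}$ at zero is $\gamma_2$. So the probability that one of these two wins moves from $\frac12$ to $\frac12+\frac7{24}\Delta+o(\Delta)$. Hence, for $m\ge4$,
$$\delta_m(0)\ge\tfrac7{24}\Delta+o(\Delta)\qquad(\Delta\to0).\tag{C.2}$$
Since $\delta^{\rm EM}_{c\Delta}(0)=\tanh(c\Delta/4)$, any valid profile constant $c$ is at least $7/6$. A $\rho$-zCDP guarantee bounds the relative entropy by $\rho$. Pinsker's inequality then gives $\rho\ge2\delta_m(0)^2\ge\frac{49}{288}\Delta^2+o(\Delta^2)$.

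For Remark 3.4, the Cauchy–Schwarz inequality bounds the density of $T_{k,l}$ by $\sqrt{\gamma_k\gamma_l}$. Therefore $H_1(T_{k,l}+\Delta\|T_{k,l})\le\Delta\sqrt{\gamma_k\gamma_l}$. Unless $k=l=2$, this is smaller than the right side of (C.2) for small $\Delta$. $\square$

### C.3 Three Gaussian Inequalities

Let $I(u)=\Phi'(\Phi^{-1}(u))$, so that $II''=-1$ and $I(0)=I(1)=0$. For standard Gaussian noise, the function $h$ of Lemma A.1 is $h(t)=e^tI(e^{-t})$. Put
$$\omega(u)=(1-2u)\log\frac{1-u}{u}.$$

**Lemma C.1.** *For $t>0$ and $0<u<1$:*

1. $h(t)\le t\sqrt{2\log(1+1/t)}$;
2. $8u^2(1-u)^2\le\pi I(u)^2$;
3. $8u^2(1-u)^2\,\omega(u)\le2\pi I(u)^2$.

*Proof.* We use a comparison principle. Let $J_1,J_2$ be continuous on a compact interval, and positive and $C^2$ in its interior. Suppose that $J_1J_1''\ge-1\ge J_2J_2''$, and that $J_1\le J_2$ at the endpoints. Then $J_1\le J_2$ throughout. Indeed, at a positive interior maximum of $J_1-J_2$ we would have $J_1''-J_2''\ge1/J_2-1/J_1>0$, which is impossible.

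(1) Let $\ell=\log(1+1/t)$, $q=1/(1+t)$ and $\bar h(t)=t\sqrt{2\ell}$. Differentiation gives
$$\bar h\bar h'=2t\ell-1+q,\qquad \bar h\bar h''=-q^2-\frac{q^2}{2\ell}.$$
Moreover,
$$t\ell=1-\sum_{j\ge1}\frac{q^j}{j(j+1)}\ge1-\frac q2-\frac{q^2}2 .$$
Hence $\bar h(\bar h'-\bar h'')\ge1$. The function $J(u)=u\,\bar h(-\log u)$ vanishes at $0$ and $1$, and it satisfies $JJ''=\bar h(\bar h''-\bar h')\le-1$. So $I\le J$, which is (1).

(2) By symmetry it suffices to consider $\chi(u)=I(u)-\sqrt{8/\pi}\,u(1-u)$ on $[0,\frac12]$. We have $\chi(0)=\chi(\frac12)=\chi'(\frac12)=0$. The second derivative $2\sqrt{8/\pi}-1/I$ is increasing and is positive at $\frac12$. So $\chi$ is first concave and then convex. On the convex part it lies above its tangent at $\frac12$, so it is nonnegative there. On the concave part it is nonnegative because it is so at both endpoints.

(3) On $[0.1,0.9]$ we have $\omega\le0.8\log9<2$, so (2) suffices. On $(0,0.1]$, let $J(u)=u\sqrt{(4/\pi)\log(1/u)}$. Then
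$$JJ''=-\frac2\pi-\frac1{\pi\log(1/u)}>-1,\qquad J(0.1)<0.172<0.175<I(0.1).$$
By comparison, $J\le I$ on this interval. Hence $8u^2(1-u)^2\omega(u)\le8u^2\log(1/u)\le2\pi I(u)^2$. The range $[0.9,1)$ follows by symmetry. $\square$

### C.4 Proof of Theorem 5.3 (Gaussian Noise)

Rescale so that $\sigma=1$, and put $L=\log(m+1)$. Since $h$ is concave, (B.1) and Jensen's inequality give
$$P_id_i=\mathbb E\,h(\Lambda(Y-a_i))\le h(P_i).$$
Let $S$ have size $k$ with $1\le k<m$, and let $u=\sum_{i\in S}P_i$. By concavity and Lemma C.1(1),
$$\sum_{i\in S}P_id_i\le k\,h(u/k)\le u\sqrt{2\log\frac{k+u}{u}},$$
and likewise for $S^c$. Insert these bounds in (B.4) and use concavity of the square root:
$$\Big(\frac{\dot u}{u(1-u)}\Big)^2\le8\Big[(1-u)\log\frac{k+u}{u}+u\log\frac{m-k+1-u}{1-u}\Big].$$
The bracket equals
$$(1-u)\log\frac{k+u}{1-u}+u\log\frac{m-k+1-u}{u}+\omega(u).$$
By concavity of the logarithm, this is at most $L+\omega(u)$. Thus
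$$|\dot u|\le u(1-u)\sqrt{8(L+\omega(u))}.\tag{C.3}$$

**The bound in (a).** By Lemma C.1(2) and (3), the right side of (C.3) is at most $I(u)\sqrt{\pi(L+2)}$. So $\Phi^{-1}(u)$ is $\sqrt{\pi(L+2)}$-Lipschitz along the segment (B.2), whose length is $\Delta/2$.

**Part (b).** Now $\Delta=\eta/\sqrt{2\log m}$. Let $z=\log\frac u{1-u}$, with values $z_0$ at $a'$ and $z_1$ at $a$. Since $\omega(u)\le|z|$, (C.3) gives $|\dot z|\le\sqrt{8(L+|z|)}$. Hence $\sqrt{L+|z|}$ is $\sqrt2$-Lipschitz, and
$$|z_1-z_0|\le\Delta\sqrt{2(L+|z_0|)}+\Delta^2\le\eta+\zeta_m\big(1+\sqrt{|z_0|}\big).$$
Here $\zeta_m\to0$, and $\zeta_m$ does not depend on $a$, $a'$ or $S$. The functions $s\big(z_0+\eta+\zeta_m(1+\sqrt{|z_0|})\big)$ converge to $s(z_0+\eta)$ uniformly in $z_0$. By (3.1), $\limsup_m\delta_m(\epsilon)\le\delta_\eta^{\rm EM}(\epsilon)$.

For the reverse inequality, take $k=\lfloor m/2\rfloor$. By the classical Gumbel limit for Gaussian maxima, $\sqrt{2\log m}\;T_{k,k}$ converges in law to a standard logistic variable. Use $\delta_m\ge\delta_{2k}$ and take $t=z/\sqrt{2\log m}$ in (A.2). This gives $\liminf_m\delta_m(\epsilon)\ge s(z+\eta)-e^\epsilon s(z)$ for every $z$, which proves (b).

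**Sharpness in (a).** A $\mu$-GDP mechanism has $\delta(0)\le\mu/\sqrt{2\pi}$. If (a) held with a constant $C$ in place of $\pi$, then (b) would give $\tanh(\eta/4)\le\eta\sqrt{C/(16\pi)}$ for all $\eta>0$. Letting $\eta\to0$ yields $C\ge\pi$.

**Part (c).** Fix $k,l\ge1$ and put $\kappa=l/(l+1)$. The function $\psi(t)=-\log\mathbb P(T_{k,l}>t)$ is convex. By a union bound, $\mathbb P(T_{k,l}>t)$ is within a factor $k$ of $\mathbb P(T_{1,l}>t)$.

For $t>0$, the latter probability is the Gaussian measure of the dilation by $t$ of the polyhedron $\{z:z_0-z_j>1,\ 1\le j\le l\}$. The squared distance of this polyhedron from the origin is $\kappa$. The standard Gaussian large deviation estimate gives $\psi(t)\sim\kappa t^2/2$. By convexity, the increment $\psi(t)-\psi(t-\Delta)$ is nondecreasing and asymptotic to $\kappa\Delta t$.

By (A.2),
$$H_{e^\epsilon}(T_{k,l}+\Delta\,\|\,T_{k,l})=\sup_t\ e^{-\psi(t-\Delta)}\Big(1-e^{\epsilon-\psi(t)+\psi(t-\Delta)}\Big).$$
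As $\epsilon\to\infty$, the second factor is positive only if $t\ge(1-o(1))\,\epsilon/(\kappa\Delta)$. It exceeds $\frac12$ at some $t=(1+o(1))\,\epsilon/(\kappa\Delta)$. Therefore
$$\log H_{e^\epsilon}(T_{k,l}+\Delta\,\|\,T_{k,l})\sim-\frac{\epsilon^2}{2\kappa\Delta^2}.$$
Among the splits with $k+l=m$, the value of $\kappa$ is uniquely largest at $k=1$, where it equals $(m-1)/m$. Theorem 3.2(a) now gives (c). $\square$
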